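# ReLU Neural Barrier Certificates of Generic Systems Are Automatically Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU neural barrier certificate is verified by checking a non-strict inequality on each linear region along its boundary. On its face, a successful check says nothing about disturbances, and a failed check says nothing about other networks. This paper ties the size of a certificate to the robustness of the property it proves.

We consider autonomous systems in dimension $n\ge2$ whose equilibria are hyperbolic and whose trajectories satisfy a curvature condition. Both hypotheses hold for generic smooth systems. The safe states lie in a compact domain. The initial and unsafe sets keep a fixed distance from each other, and their boundaries keep that distance from the equilibria. We prove that every certificate with $N$ boundary regions, whatever its depth and weights, also guarantees safety under all disturbances smaller than $c/N$. The constant $c$ depends only on the system, the domain and the fixed distance, and the rate $1/N$ is optimal.

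Three consequences follow under the same assumptions. ReLU certificates exist exactly for the robustly safe specifications. One unsafe trajectory with disturbance $\varepsilon$ falsifies all networks with fewer than $c/\varepsilon$ regions. If a certificate with $N$ regions exists, a grid search finds some certificate in $O(N^{n+1})$ steps.

## 1 Introduction

A continuous-time system is safe when no trajectory leads from its initial set to its unsafe set. A *barrier certificate* proves this by exhibiting a positively invariant set that separates the two (Prajna and Jadbabaie 2004). Neural networks are now a common way to represent such certificates (Dawson, Gao, and Fan 2023). With ReLU activations the invariant set is a possibly nonconvex polyhedron, and it can be checked exactly.

Zhang et al. (2023) gave an exact test that examines the linear regions along the boundary together with their intersections. Recently, Ren et al. (2025) showed that autonomous systems need only one inequality for each *valid* linear region, and used this both to verify and to falsify candidates. Enumerating those regions dominates their running time. For a similar reason, Zhang et al. (2024) train networks to have few boundary regions.

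These tests concern one network and one exact model, which leaves three questions open. Does a verified certificate say anything when the model is slightly wrong? If training keeps producing falsified candidates, can the whole architecture be ruled out? If a small certificate exists, how hard is it to find one?

Converse theorems show that robustly safe systems have smooth certificates (Wisniewski and Sloth 2016; Ratschan 2018; Liu 2022). They take robustness as a hypothesis. A certificate that satisfies a strict inequality tolerates disturbances in proportion to its slack, but the exact ReLU test allows zero slack. Lower bounds on size are known for linear dynamics. A convex polygon that is invariant under a planar focus with eigenvalues $-\varepsilon\pm i$ needs on the order of $1/\varepsilon$ sides, an argument going back to Dmitriev and Dynkin (1946). Ahmadi and Jungers (2016) exhibit switched linear systems whose polytopic Lyapunov functions need arbitrarily many facets. For piecewise linear systems, Berger and Sankaranarayanan (2023) either find a polyhedral Lyapunov function or exclude all those with prescribed robustness and eccentricity. To our knowledge, no earlier result derives a robustness margin for nonlinear systems from the size of a certificate alone.

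In this paper we prove such a result. A flat boundary cannot follow a curved trajectory, so a trajectory that stays in a polyhedron must move into its interior. The difficulty is to find the correct depth. In dimension three and above, a hyperplane can touch a trajectory to high order, and a direct argument gives only a high power of $1/N$. We obtain $1/N$ in every dimension by constructing random perturbations of the trajectory, of size $\delta$, that any one hyperplane can block with probability only $O(\delta)$.

Our main contributions follow. They concern strongly curved systems (Definition 5) and $r$-separated specifications in a compact domain (Definition 3). The constants depend on the system, the domain and $r$.

- We prove that a ReLU certificate bounded by $N$ hyperplanes forces a robustness margin of at least $c/N$ (Theorem 2). The hypothesis on the system is generic (Proposition 1). The rate is optimal for every such system that has a certificate whose invariant set has nonempty interior (Theorem 3).
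- We show that, for every such specification, the least size of a certificate and the inverse of the margin are polynomially related. A training-free algorithm, with cost polynomial in $N$ in fixed dimension, either returns a certificate or falsifies all candidates of size $N$ (Corollary 1).

A weaker curvature hypothesis gives the same conclusions with a power of $N$ in place of $N$, apart from optimality.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and their closed balls are $B(x,\rho)$ and $Q(x,\rho)$. We write $d(\cdot,\cdot)$ for Euclidean distance and $\operatorname{vol}$ for Lebesgue measure. The interior, closure, boundary and complement of $\mathcal S$ are $\operatorname{Int}\mathcal S$, $\overline{\mathcal S}$, $\partial\mathcal S$ and $\mathcal S^c$. The Lie bracket of vector fields is $\operatorname{ad}_f g=(Dg)f-(Df)g$.

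### 2.2 ReLU Neural Network

A ReLU network computes a continuous piecewise linear function $h$. That is, $h(x)=w_i\cdot x+b_i$ on finitely many full-dimensional polyhedra $\mathcal X_i$ that cover $\mathbb R^n$, called *linear regions*. A network with $l$ hidden layers of width $m$ has at most $(m+1)^{nl}$ of them, since each layer cuts each existing region by $m$ hyperplanes.

**Definition 1 (Size).** A closed set is *$N$-polyhedral*, for $N\ge1$, if its boundary lies in a union of at most $N$ hyperplanes. The *size* $N(h)$ is the least $N$ for which $\mathcal C=\{h\ge0\}$ is $N$-polyhedral.

The size is at most the number of linear regions. Indeed, a point of $\partial\mathcal C$ is a zero of $h$ in a region where $h$ also takes negative values, so it lies on the hyperplane $w_i\cdot x+b_i=0$ of that region.

Ren et al. (2025) call $\mathcal X_i$ *valid* if this hyperplane meets its interior or contains one of its facets. They assume that $\partial\mathcal C=\{h=0\}$ and that $\mathcal C$ is the closure of its nonempty interior. Their Proposition 1 then shows that the valid regions cover $\partial\mathcal C$. In that setting, $N(h)$ is at most the number of valid linear regions. Our lower bounds on $N(h)$ therefore apply to both counts.

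### 2.3 Positive Invariance, Barrier Certificates and Robustness

Consider the system
$$\dot x=f(x) \tag{1}$$
with $f:\mathbb R^n\to\mathbb R^n$ locally Lipschitz. A set is *positively invariant* if trajectories that start in it remain in it.

We fix a compact domain $\mathcal D$ and a bounded open set $\mathcal O\supset\mathcal D$. We multiply $f$ by a smooth, nonnegative, compactly supported function that equals $1$ on $\mathcal O$. This preserves positive invariance and creates no new invariant subsets of $\mathcal D$. We may thus assume that $\|f\|\le M$, that $f$ is $L$-Lipschitz in both norms, and that the flow $\phi_t$ exists for all $t\in\mathbb R$. We take $L,M\ge1$.

**Definition 2 (Certificate and margin).** A *specification* is a pair of nonempty sets, the initial set $\mathcal S_I$ and the unsafe set $\mathcal S_U$. A *ReLU certificate* for it is a ReLU network $h$ such that $\{h\ge0\}$ is positively invariant, contains $\mathcal S_I$ and is disjoint from $\mathcal S_U$.

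An *$\varepsilon$-solution* is an absolutely continuous path with $\|\dot x-f(x)\|\le\varepsilon$ almost everywhere. The *margin* of the specification is
$$\mu=\inf\{\varepsilon:\ \text{some $\varepsilon$-solution leads from }\mathcal S_I\text{ to }\mathcal S_U\}.$$
The specification is *robustly safe* if $\mu>0$.

The time horizon is unbounded. Arbitrarily slow paths show that $\mu\le M$.

**Definition 3 (Separated specification).** For $r>0$, a specification is *$r$-separated* in $\mathcal D$ if:

1. $\mathcal S_U$ contains the complement of $\operatorname{Int}\mathcal D$;
2. $d(\mathcal S_I,\mathcal S_U)\ge r$;
3. every equilibrium in $\mathcal D$ is at distance at least $r$ from $\partial\mathcal S_I\cup\partial\mathcal S_U$.

Trajectories from $\mathcal S_I$ may still come arbitrarily close to $\mathcal S_U$.

## 3 Curvature and Automatic Robustness

We first state the hypothesis on the system. Let $a=(Df)f$ be the acceleration field.

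**Definition 4 (Curved point).** Suppose $f$ is $C^\infty$ near $z$, and let $\gamma(t)=\phi_t(z)$. The point $z$ is *curved* if $\gamma'(0),\gamma''(0),\gamma'''(0),\dots$ span $\mathbb R^n$. It is *strongly curved* if, in addition,
$$f(z),\ a(z),\ \operatorname{ad}_fa(z),\ \operatorname{ad}_f^2a(z),\ \dots\quad\text{span }\mathbb R^n. \tag{2}$$

**Definition 5 (Curved system).** System (1) is *(strongly) curved* on $\mathcal O$ if:

1. every equilibrium $p\in\mathcal O$ is hyperbolic, meaning that $f$ is $C^1$ near $p$ and $Df(p)$ has no eigenvalue on the imaginary axis;
2. every nonconstant trajectory arc in $\mathcal O$ contains a (strongly) curved point.

For analytic $f$, an arc contains a curved point exactly when it does not lie in a hyperplane. In the plane, curved systems are strongly curved, because a smooth arc that is not straight has a point where $f$ and $a$ are independent. Condition (2) is the controllability criterion of Silverman and Meadows (1967) for the linearized system with inputs along $f$ and $a$.

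The next proposition shows that the hypothesis is typical. Its last part covers polynomial plants with additive ReLU feedback.

**Proposition 1.**

1. For each $d\ge2n$, almost every polynomial vector field of degree at most $d$ is strongly curved on $\mathbb R^n$.
2. The fields that are strongly curved on $\mathbb R^n$ form a residual subset of $C^\infty(\mathbb R^n,\mathbb R^n)$, with the topology of locally uniform convergence of all derivatives.
3. For each $d\ge n^2+3n$, almost every polynomial field $f_0$ of degree at most $d$ has the following property. For every continuous piecewise linear $\pi:\mathbb R^n\to\mathbb R^n$, every nonconstant trajectory arc of $f_0+\pi$ contains a strongly curved point.

Let $\mathcal H$ be a hyperplane with normal $w$. We say that a $C^1$ path $X$ meets $\mathcal H$ *against the flow* at time $t$ if
$$X(t)\in\mathcal H\quad\text{and}\quad\big(w\cdot X'(t)\big)\big(w\cdot f(X(t))\big)\le0 .$$
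On the facets of an invariant polyhedron, the field points weakly inward. This is the inequality checked by Ren et al. (2025). A path that leaves through a facet must therefore meet its hyperplane against the flow. The next proposition constructs paths that rarely do so, whichever hyperplane is chosen.

**Proposition 2.** Let $z_0$ be a strongly curved point. For every sufficiently small $\sigma>0$ there are an open neighborhood $V$ of $z_0$ and constants $\kappa,K,\delta_0>0$ with the following property. For each $z\in V$ and $\delta\in(0,\delta_0]$ there is a random $C^1$ path $X:[0,\sigma]\to\mathbb R^n$ with $X(0)=\phi_{-\sigma}(z)$ such that:

1. $X(\sigma)$ has density at least $\kappa\delta^{-n}$ on $B(z,\kappa\delta)$;
2. $X((0,\sigma])$ almost surely avoids any given affine subspace of codimension two;
3. for every hyperplane, the probability that $X$ meets it against the flow at some $t>0$ is at most $K\delta$.

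A union bound over the $N$ hyperplanes, applied forward and backward in time, shows that trajectories move a definite distance into the polyhedron.

**Proposition 3.** Let system (1) be curved on $\mathcal O$, let $\Omega\subset\mathcal O$ be a compact set without equilibria, and let $\tau>0$. There are $c_1>0$ and $\nu\ge1$ such that, for every $N$ and every positively invariant $N$-polyhedral set $\mathcal C$,
$$z\in\Omega\ \text{ and }\ \phi_{-\tau}(z)\in\mathcal C\quad\Longrightarrow\quad B(z,c_1N^{-\nu})\subset\mathcal C .$$
If the system is strongly curved, one can take $\nu=1$.

This depth absorbs disturbances for all time, including during passages near equilibria.

**Theorem 1.** Let system (1) be curved on $\mathcal O$ and let $r>0$. There are $c>0$ and $\nu\ge1$, with $\nu=1$ if the system is strongly curved, such that the following holds for every $N$ and every positively invariant $N$-polyhedral set $\mathcal C$.

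Let $x:[0,T]\to\mathcal D$ be a $cN^{-\nu}$-solution with $T\ge r$, whose endpoints are at distance at least $r$ from the equilibria in $\mathcal D$. If $x(0)\in\mathcal C$, then $x(T)\in\operatorname{Int}\mathcal C$.

The set $\mathcal C$ itself need not be invariant under disturbances, since $f$ may be tangent to a facet. The theorem allows a disturbed path to leave $\mathcal C$, but forces it to return. Applying it to certificates gives our main result.

**Theorem 2.** Let system (1) be strongly curved on $\mathcal O$ and let $r>0$. There is $c>0$, depending only on $f$, $\mathcal D$ and $r$, such that every ReLU certificate $h$ of every $r$-separated specification satisfies
$$\mu\ \ge\ \frac{c}{N(h)} .$$
If the system is only curved, then $\mu\ge cN(h)^{-\nu}$ for some $\nu\ge1$ depending on the same data.

**Remark 1.** Theorem 2 falsifies architectures. For a strongly curved system, one $\varepsilon$-solution from $\mathcal S_I$ to $\mathcal S_U$ with $\varepsilon<c\,(m+1)^{-nl}$ excludes every choice of real weights for $l$ hidden layers of width $m$.

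**Remark 2.** The proof uses Definition 5 only near the closure of $(\mathcal S_I\cup\mathcal S_U)^c$. For a fixed specification, equilibria inside the initial or unsafe set need not be hyperbolic.

The rate $1/N$ cannot be improved, even for one fixed system.

**Theorem 3.** Let system (1) be curved on $\mathcal O$. Suppose that some ReLU network has a positively invariant $0$-superlevel set $\mathcal P\subset\operatorname{Int}\mathcal D$ with nonempty interior. Then there are $r,K>0$ such that, for all large $m$, some $r$-separated specification has margin $\mu\le K/m$ and a ReLU certificate with at most $Km$ linear regions.

## 4 Synthesis and Falsification Algorithm

By Theorem 2, if a certificate of size $N$ exists, safety can be seen at resolution of order $1/N$. The algorithm below uses this fact. It is a grid search in the spirit of Puri, Borkar, and Varaiya (1996), arranged so that its output is an exactly invariant polyhedron. For another polyhedral construction, see Boczko, Kalies, and Mischaikow (2007).

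### 4.1 Tube Propagation

Given $\varepsilon\in(0,1]$, put
$$\theta=\frac1{8L},\qquad \eta=\theta\varepsilon,\qquad J=\Big\lceil\frac{M+1}{\varepsilon}\Big\rceil .$$
The *cell* of a grid point $z\in2\eta\mathbb Z^n$ is $Q(z,\eta)$. Let $y_z:[0,\theta]\to\mathbb R^n$ be the Euler polygon from $z$ with $J$ equal steps, computed from values of $f$ with error at most $\varepsilon/4$ in the maximum norm. The *tube* of $z$ is
$$\mathcal T_z=\bigcup_{0\le t\le\theta}Q\big(y_z(t),\ \eta+\varepsilon t\big).$$
It is a union of $J$ polytopes, each the convex hull of two cubes.

1. Mark every grid point whose cell meets $\mathcal S_I$.
2. Take a marked point $z$ that has not been processed. If a polytope of $\mathcal T_z$ meets $\mathcal S_U$, stop and report failure. Otherwise mark every grid point whose cell meets $Q(y_z(\theta),2\eta)$.
3. When all marked points have been processed, write the polytopes of their tubes as $\{x:\min_j\ell_{ij}(x)\ge0\}$ with $\ell_{ij}$ affine. Return $h=\max_i\min_j\ell_{ij}$.

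We count evaluations of $f$ and intersection tests as *steps*.

**Theorem 4.** Let $f$ be locally Lipschitz and let $r>0$. There are $K,c_2>0$, depending only on $f$, $\mathcal D$ and $r$, such that for every $r$-separated specification:

1. the algorithm stops within $K\varepsilon^{-(n+1)}$ steps;
2. any returned $h$ is a ReLU certificate whose size and number of neurons are at most $K\varepsilon^{-(n+1)}$;
3. a certificate is returned whenever $\varepsilon\le c_2\mu$.

### 4.2 Falsifying All Candidates of a Given Size

Let $N_*$ be the least size of a ReLU certificate, with $N_*=\infty$ if there is none.

**Corollary 1.** Let system (1) be curved on $\mathcal O$ and let $r>0$. Let $\nu$ be as in Theorem 2, so that $\nu=1$ in the strongly curved case. There are $c,K>0$ such that the following hold for every $r$-separated specification.

1. We have $c\,\mu^{-1/\nu}\le N_*\le K\mu^{-(n+1)}$. In particular, a ReLU certificate exists if and only if the specification is robustly safe.
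2. With $\varepsilon=cN^{-\nu}$, the algorithm stops within $KN^{\nu(n+1)}$ steps. If it reports failure, no ReLU certificate of size at most $N$ exists.
3. If $N_*<\infty$, running the algorithm with $\varepsilon=1,\frac12,\frac14,\dots$ finds a certificate within $KN_*^{\nu(n+1)}$ steps.

This follows by combining Theorems 2 and 4 and, for the last item, summing a geometric series. The last item requires no knowledge of $c$, $\nu$ or $N_*$.

**Remark 3.** For non-polynomial dynamics, Ren et al. (2025) note that a $\delta$-SAT answer leaves a candidate undecided. Under the hypotheses of Corollary 1, approximate values of $f$ and the intersection tests suffice either to prove the system safe or to falsify the candidate.

## 5 Examples

We illustrate the results analytically, with $\mathcal D=[-3,3]^n$.

**Arch3.** This benchmark from Ren et al. (2025) is
$$\dot x=(1-\|x\|^2)\,x+(x_2,-x_1)^\top .$$
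Its only equilibrium is the origin, with eigenvalues $1\pm i$. Every other trajectory is analytic and winds around the origin forever, so it contains no straight arc. The system is therefore strongly curved.

Let $\mathcal S_I=B(0,0.2)$ and $\mathcal S_U=\{\|x\|\ge1+\zeta\}$, where $0<\zeta\le\frac12$. A radial disturbance shows that $\mu\le4\zeta$. Conversely, a regular $N$-gon with inradius $1+\zeta/2$ is invariant and avoids $\mathcal S_U$ once $\tan(\pi/N)\le\zeta$. Hence $N_*=\Theta(1/\zeta)$, and neither depth nor nonconvexity improves this order.

**A safe system without a ReLU certificate.** Replace $1-\|x\|^2$ above by its square, and take $\mathcal S_U=\{\|x\|\ge2\}$. The system is still strongly curved, and the unit disk is invariant, so $1-\|x\|^2$ is a barrier certificate. However, any outward radial disturbance carries trajectories across the unit circle and into $\mathcal S_U$. Thus $\mu=0$, and no ReLU certificate exists. In particular, Theorem 2 has no analogue for quadratic certificates.

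**Decay.** The benchmark $\dot x=-(1+\|x\|^2)x$ has a hyperbolic equilibrium but straight trajectories. Take
$$\mathcal S_I=(\tfrac12,1)\times(0,\tfrac12)^{n-1},\qquad \mathcal S_U=\{\tfrac18<x_1<\tfrac14,\ x_2<0\}\cup(\operatorname{Int}\mathcal D)^c .$$
The cube $[0,1]^n$ proves safety. The trajectory along the $x_1$-axis joins $\overline{\mathcal S_I}$ to $\overline{\mathcal S_U}$, so $\mu=0$. The curvature hypothesis therefore cannot be dropped.

## 6 Conclusion

For generic autonomous systems and separated specifications, we showed that a ReLU barrier certificate of size $N$ guarantees a robustness margin of order $1/N$, and that this rate is optimal. This identifies the specifications that such certificates can prove. It also makes synthesis polynomial in the least certificate size for each fixed system.

Our constants may deteriorate quickly with the dimension, and we do not claim that the exponent $n+1$ is optimal. The best $\nu$ for systems that are curved but not strongly curved remains open. So does the extension to control barrier functions, where the feedback is not fixed in advance.

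## Appendix

The positive constants $c$ and $K$ may change from line to line. They never depend on $\mathcal C$, $N$, $\delta$, $\varepsilon$, the hyperplane under consideration, or the base point $z\in V$.

### A. Auxiliary Lemmas and Proofs

The first lemma is a standard correction of endpoints, used also by Liu (2022).

**Lemma 1.** Let $x$ be an $\varepsilon$-solution on $[0,T]$, and let $x_0$ and $x_T$ be within distance $\rho$ of $x(0)$ and $x(T)$. Then some $(\varepsilon+L\rho+2\rho/T)$-solution leads from $x_0$ to $x_T$.

*Proof.* Add to $x$ the affine function of time that corrects both endpoints. Its norm is at most $\rho$, and its derivative has norm at most $2\rho/T$. ∎

**Lemma 2.** Let $z_0$ be a curved point. There are an integer $k\ge1$, constants $c_0,R>0$ and $\sigma_0\in(0,1]$, and an open neighborhood $V$ of $z_0$ such that:

1. $f$ is smooth near $B(z_0,2R)$, and $\phi_t(V)\subset B(z_0,R)$ for $|t|\le\sigma_0$;
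2. for each $z\in V$ and unit vector $w$, the function $s(t)=w\cdot f(\phi_t(z))$ satisfies $|s^{(j)}|\ge c_0$ on $[-\sigma_0,\sigma_0]$ for some $0\le j\le k$;
3. on this interval, $s$ takes each value in $(-c_0,c_0)$ at most $k$ times, and $\phi_t(z)$ meets each hyperplane at most $k+1$ times.

If $z_0$ is strongly curved, we can also require that for all $x\in B(z_0,R)$ and $p\in\mathbb R^n$,
$$\max\Big\{|p\cdot f(x)|,\ \max_{0\le j<k}|p\cdot\operatorname{ad}_f^ja(x)|\Big\}\ge c_0\|p\| . \tag{3}$$

*Proof.* Put $u_0=f$ and $u_{j+1}=(Du_j)f$, so that $s^{(j)}(t)=w\cdot u_j(\phi_t(z))$. Choose $k$ so that $u_0(z_0),\dots,u_k(z_0)$ span $\mathbb R^n$. Then, for some $c_0>0$, every unit vector $w$ satisfies $\max_j|w\cdot u_j(z_0)|\ge2c_0$.

Choose $R$ so small that $f$ is smooth near $B(z_0,2R)$ and $\|u_j-u_j(z_0)\|\le c_0$ there for all $j\le k$. Then choose $V$ and $\sigma_0$ small. This gives items 1 and 2, and Rolle's theorem gives item 3. Inequality (3) follows from (2) in the same way. ∎

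The next lemma is an elementary one-sided form of Rice's formula; see Azaïs and Wschebor (2009).

**Lemma 3.** Let $\xi$ be uniform on the unit ball of $\mathbb R^{k+1}$. Let $q(t)=q_0(t)+\ell(t)\cdot\xi$, where $q_0$ and $\ell$ are $C^1$ on $[0,\sigma]$ and $\ell(t)\ne0$ for $t>0$. For every closed $E\subset[0,\sigma]$ and continuous $\psi\ge0$,
$$\Pr\big[\exists\,t\in E\setminus\{0\}:\ q(t)=0,\ |q'(t)|\le\psi(t)\big]\le K\int_E\frac{\psi(t)}{\|\ell(t)\|}\,dt ,$$
where $K$ depends only on $k$.

*Proof.* The one-dimensional marginals of $\xi$ have bounded density, so $\Pr[|q(t)|\le\rho]\le K\rho/\|\ell(t)\|$.

Fix $t_0>0$ and divide $[t_0,\sigma]$ into intervals of length $\lambda$. In each interval that meets $E$, choose a point $t_i\in E$. The function $\psi$ is uniformly continuous, and so is $q'$, uniformly in $\xi$. A zero of the stated kind in the interval therefore forces $|q(t_i)|\le\lambda(\psi(t_i)+o(1))$ as $\lambda\to0$.

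The probability of such a zero in $[t_0,\sigma]$ is thus at most
$$K\sum_i\lambda\,\frac{\psi(t_i)+o(1)}{\|\ell(t_i)\|}.$$
The selected intervals lie within distance $\lambda$ of the compact set $E\cap[t_0,\sigma]$, so the upper limit of the sum is at most $\int_E\psi/\|\ell\|$. Now let $t_0\to0$. ∎

**Lemma 4.** Let $\mathcal C$ be closed and positively invariant, with boundary in the union of distinct hyperplanes $\mathcal H_1,\dots,\mathcal H_N$. Let $X$ be a $C^1$ path with $X(0)\in\operatorname{Int}\mathcal C$ and $X(\sigma)\notin\mathcal C$. Suppose that, for each $t>0$, $X(t)$ lies on at most one $\mathcal H_i$. Then $X$ meets some $\mathcal H_i$ against the flow at a positive time.

*Proof.* Let $t_*=\inf\{t:X(t)\notin\mathcal C\}$ and $y=X(t_*)$. Then $0<t_*<\sigma$ and $y\in\partial\mathcal C$, so $y$ lies on exactly one $\mathcal H_i$.

Take an open ball around $y$ that misses the other hyperplanes. The hyperplane $\mathcal H_i$ cuts it into two open half-balls. Neither meets $\partial\mathcal C$, so each lies either inside or outside $\mathcal C$.

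Choose $t_j\downarrow t_*$ with $X(t_j)\notin\mathcal C$. Since $\mathcal C^c$ is open, for large $j$ the point $X(t_j)$ lies in the closure of a half-ball that is outside $\mathcal C$. After passing to a subsequence, this is always the same half-ball. Let $w$ be the normal of $\mathcal H_i$ pointing away from it.

Then $w\cdot(X(t_j)-y)\le0$, so $w\cdot X'(t_*)\le0$. Also $w\cdot f(y)\ge0$, since otherwise the trajectory from $y\in\mathcal C$ would enter that half-ball. ∎

The last lemma is the classical shadowing property of a hyperbolic equilibrium (Pilyugin 1999).

**Lemma 5.** Let $p$ be a hyperbolic equilibrium. There is $\Lambda>0$ such that the following holds for all sufficiently small $\rho>0$ and all $\varepsilon\le\rho/(2\Lambda)$. Every $\varepsilon$-solution $x:[t_1,t_2]\to B(p,\rho)$ is uniformly within $2\Lambda\varepsilon$ of a trajectory.

*Proof.* Let $A=Df(p)$, with stable and unstable projections $\Pi_s$ and $\Pi_u$. Define
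$$(Gg)(t)=\int_{t_1}^te^{(t-u)A}\Pi_s\,g(u)\,du-\int_t^{t_2}e^{(t-u)A}\Pi_u\,g(u)\,du .$$
Then $(Gg)'=A\,Gg+g$. In the supremum norm, $G$ is bounded by a constant $\Lambda$ independent of $t_1$ and $t_2$.

Take $\rho$ so small that $\|Df-A\|\le1/(2\Lambda)$ on $B(p,2\rho)$. The map
$$v\mapsto G\big(f(x+v)-f(x)-Av-(\dot x-f(x))\big)$$
sends the set of continuous functions with $\sup\|v\|\le2\Lambda\varepsilon$ into itself, and is a contraction there with factor $\frac12$. For its fixed point $v$, the path $x+v$ solves (1). ∎

### B. Proof of Proposition 1

Let $u_j$ be as in Lemma 2, and let $v_j=\operatorname{ad}_f^{j-1}a$. By induction on $j\ge1$, both $u_j(x)$ and $v_j(x)$ have the form
$$D^jf(x)[f(x),\dots,f(x)]+\big(\text{a polynomial in the derivatives of }f\text{ at }x\text{ of order}<j\big).$$
Consider the maps that send the $k$-jet of $f$ at $x$ to the $n\times k$ matrices $(u_1,\dots,u_k)$ and $(v_1,\dots,v_k)$. Where $f(x)\ne0$, their differentials are block triangular with surjective diagonal blocks. Both maps are therefore submersions there.

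The matrices of rank less than $n$ have codimension $k-n+1$. For $d\ge k$, the $k$-jet at $x$ is a surjective linear function of the coefficients of $f$. Hence, for each fixed $x$, the fields for which $f(x)\neq0$ and one of the two matrices has rank less than $n$ form a semialgebraic set of codimension at least $k-n+1$.

*Item 1.* Take $k=2n$, so that this codimension is at least $n+1$. Having a non-hyperbolic equilibrium at $x$ also has codimension at least $n+1$. These conditions are semialgebraic in the pair $(f,x)$, and $x$ has $n$ coordinates. The fields that fail at some $x$ therefore form a semialgebraic set of positive codimension, which has measure zero.

*Item 2.* Let $G_j$ be the set of smooth fields with two properties on $B(0,j)$: all equilibria are hyperbolic, and both matrices, with $k=2n$, have rank $n$ wherever $\|f\|\ge1/j$. By compactness, $G_j$ is open. It contains the polynomial fields found in item 1, and these are dense. Every field in $\bigcap_jG_j$ is strongly curved.

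*Item 3.* Apply the same count to $f_0+A$, where $A$ ranges over the affine maps, with $k=n^2+3n$. The pair $(A,x)$ has $n^2+2n<k-n+1$ coordinates. So, for almost every $f_0$, every non-equilibrium point of every field $f_0+A$ is strongly curved.

A nonconstant arc of $f_0+\pi$ has a subarc in one linear region of $\pi$, where it is a trajectory of some $f_0+A$. No piece of this subarc lies in a hyperplane. It therefore contains an interior point of the region, and that point is strongly curved for $f_0+\pi$. ∎

### C. Proof of Proposition 2

Take the data of Lemma 2 and let $\sigma\le\sigma_0$. Put $x=\phi_{-\sigma}(z)$ and $\gamma(t)=\phi_t(x)$ for $0\le t\le\sigma$. Then $\gamma'=f(\gamma)$ and $\gamma''=a(\gamma)$.

**Construction.** Let $\xi=(\xi_0,\dots,\xi_k)$ be uniform on the unit ball of $\mathbb R^{k+1}$, and set
$$\alpha(t)=t^{4k}\xi_0,\qquad\beta(t)=t^{4k}\sum_{i=1}^k\xi_i\,t^{i-1}.$$
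The solution of
$$y'=Df(\gamma)\,y+\alpha\gamma'+\beta\gamma'',\qquad y(0)=0$$
is linear in $\xi$. Write it as $Y(t)\xi$, and define
$$X(t)=\gamma(t)+\delta\,Y(t)\xi .$$

We have $\|Y(t)\|+\|Y'(t)\|\le Kt^{4k}$. For small $\delta_0\le 1$, the path stays in $B(z_0,2R)$, and Taylor's theorem gives
$$X'-f(X)=\delta\,(\alpha\gamma'+\beta\gamma'')+O(\delta^2t^{8k}). \tag{4}$$

**The path spreads in every direction.** We claim that, if $\sigma$ is small enough, then
$$\|w^\top Y(t)\|\ge c\,t^{6k}\qquad\text{for all unit vectors }w\text{ and }0<t\le\sigma. \tag{5}$$

Let $\Phi'=Df(\gamma)\Phi$ with $\Phi(0)=I$. For any smooth field $v$,
$$\frac{d}{dt}\big[\Phi^{-1}v(\gamma)\big]=\Phi^{-1}(\operatorname{ad}_fv)(\gamma).$$
Thus $\Phi^{-1}\gamma'\equiv f(x)$, and $g=\Phi^{-1}\gamma''$ satisfies $g^{(j)}(0)=\operatorname{ad}_f^ja(x)$. By variation of constants,
$$Y(t)\xi=\Phi(t)\int_0^t\big(\alpha(u)f(x)+\beta(u)g(u)\big)\,du .$$

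Fix $t$ and put $p=\Phi(t)^\top w$, so that $c\le\|p\|\le K$. Let $b_j=p\cdot\operatorname{ad}_f^ja(x)/j!$. The entries of $w^\top Y(t)$ are $p\cdot f(x)\,t^{4k+1}/(4k+1)$ and, for $1\le i\le k$,
$$\int_0^tu^{4k+i-1}\,p\cdot g(u)\,du=t^{4k+i}\Big(\sum_{j=0}^{k-1}\frac{b_j\,t^j}{4k+i+j}+O(t^k)\Big).$$

By (3), either $|p\cdot f(x)|\ge c$ or $\max_j|b_j|\ge c$. In the first case, (5) follows from the first entry.

In the second case, the vector $(b_jt^j)_j$ has norm at least $ct^{k-1}$. The matrix with entries $1/(4k+i+j)$ is invertible, being the Gram matrix of $1,u,\dots,u^{k-1}$ in $L^2([0,1],u^{4k}du)$. So, for some $i$, the expression in parentheses has absolute value at least $ct^{k-1}-Kt^k$. These constants do not depend on $\sigma$. For small $\sigma$, the corresponding entry has absolute value at least $ct^{6k-1}$, which proves (5).

**Item 1.** By (5), the matrix $Y(\sigma)$ has rank $n$, with singular values between $c\sigma^{6k}$ and $K$. The projection of $\xi$ onto an $n$-dimensional subspace has density bounded below on the ball of radius $\frac12$. Since $X(\sigma)=z+\delta Y(\sigma)\xi$, item 1 follows.

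**Item 2.** Fix $\delta$, a time $t_0>0$, and an affine subspace $F$ of codimension two. By (5), $\Pr[d(X(t),F)\le\rho]=O(\rho^2)$ uniformly for $t\in[t_0,\sigma]$. The paths are uniformly Lipschitz. Sampling at times $\lambda$ apart therefore bounds the probability of meeting $F$ during $[t_0,\sigma]$ by $O(\lambda^{-1}\lambda^2)$. Let $\lambda\to0$ and then $t_0\to0$.

**Item 3.** Let $\mathcal H=\{y:w\cdot y+b=0\}$ with $\|w\|=1$, and put
$$q(t)=w\cdot X(t)+b,\qquad s(t)=w\cdot\gamma'(t).$$
Suppose that $X$ meets $\mathcal H$ against the flow at a time $t>0$. Then $q(t)=0$, and the product of $q'(t)$ and $w\cdot f(X(t))$ is nonpositive. Hence $|q'(t)|\le|w\cdot(X'-f(X))(t)|$. Since $w\cdot\gamma''=s'$, equation (4) gives
$$|q'(t)|\le K\delta t^{4k}\big(|s(t)|+|s'(t)|\big)+K\delta^2t^{8k}. \tag{6}$$

The right side of (6) is $O(\delta t^{4k})$, and $q'(t)=s(t)+O(\delta t^{4k})$. So $t$ belongs to the deterministic closed set
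$$E=\{t\in[0,\sigma]:\ |s(t)|\le K_1\delta t^{4k}\}$$
for a suitable constant $K_1$. Substituting this bound on $|s|$ into (6) gives
$$|q'(t)|\le\psi(t):=K\delta t^{4k}|s'(t)|+K\delta^2t^{8k}.$$

Apply Lemma 3 with $\ell(t)=\delta Y(t)^\top w$. By (5), the probability in question is at most
$$K\int_Et^{-2k}\,|s'(t)|\,dt+K\delta .$$

Take $\delta_0<c_0/K_1$. By Lemma 2, $s$ takes each value in $[-K_1\delta,K_1\delta]$ at most $k$ times. On $E$, apart from $t=0$ and the finitely many zeros of $s$, we have $t^{-2k}\le(K_1\delta/|s(t)|)^{1/2}$. The substitution $v=s(t)$, counted with multiplicity, now gives
$$\int_Et^{-2k}|s'(t)|\,dt\ \le\ k\int_{-K_1\delta}^{K_1\delta}\Big(\frac{K_1\delta}{|v|}\Big)^{1/2}dv\ =\ 4kK_1\delta .$$
This proves item 3. ∎

### D. Proof of Proposition 3

We first prove a local statement.

**Claim.** Let $z_0$ be a curved point and let $\sigma>0$ be sufficiently small. There are an open neighborhood $V$ of $z_0$ and constants $c>0$, $\nu\ge1$ such that, for every positively invariant $N$-polyhedral set $\mathcal C$ and all $z,z'\in V$,
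$$\phi_{-\sigma}(z)\in\mathcal C\ \text{ and }\ \phi_\sigma(z')\notin\mathcal C\quad\Longrightarrow\quad\|z-z'\|>cN^{-\nu}.$$
If $z_0$ is strongly curved, one can take $\nu=1$.

*The strongly curved case.* Suppose first that $\phi_{-\sigma}(z)\in\operatorname{Int}\mathcal C$, and let $X$ be the path of Proposition 2. By item 2 of that proposition, almost surely $X$ lies on at most one of the hyperplanes at each positive time. Lemma 4 and item 3 then give $\Pr[X(\sigma)\notin\mathcal C]\le KN\delta$. By item 1,
$$\operatorname{vol}\big(B(z,\kappa\delta)\setminus\mathcal C\big)\le KN\delta^{n+1}. \tag{7}$$

Now suppose that $\phi_{-\sigma}(z)\in\partial\mathcal C$. By Lemma 2, the trajectory meets the hyperplanes only finitely often. So $\phi_{-\sigma}(\phi_t(z))\in\operatorname{Int}\mathcal C$ for all small $t>0$. Applying (7) to $\phi_t(z)$ and letting $t\to0$ proves (7) in this case too.

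Next we reverse time. The set $\mathcal C'=\overline{\mathcal C^c}$ is $N$-polyhedral and positively invariant for $-f$, and it contains $\phi_\sigma(z')$. The point $z_0$ is strongly curved for $-f$, because the vectors in Definition 4 change at most by a sign. Choosing $V$ and the constants to serve both $f$ and $-f$, we obtain
$$\operatorname{vol}\big(B(z',\kappa\delta)\setminus\mathcal C'\big)\le KN\delta^{n+1}. \tag{8}$$

Suppose that $\|z-z'\|\le\kappa\delta/2$. Then $B(z,\kappa\delta/2)$ lies in both balls. Since $\mathcal C\cap\mathcal C'=\partial\mathcal C$ has measure zero, (7) and (8) give
$$\operatorname{vol}B(z,\kappa\delta/2)\le2KN\delta^{n+1}.$$
This is false when $\delta$ is a sufficiently small constant times $1/N$. The claim follows with $\nu=1$.

*The curved case.* We use the standard sublevel estimate: if $|q^{(j)}|\ge c_0$ on an interval and $j\ge1$, then $\{|q|\le\rho\}$ has measure at most $K\rho^{1/j}$. To see this, let the measure be $m>0$, and choose $j+1$ points of the set at mutual distances at least $m/(j+1)$. The divided difference of $q$ at these points has absolute value at least $c_0/j!$ and at most $(j+1)^{j+1}\rho/m^j$.

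Let $\rho=e^{L\sigma}\|z-z'\|$. We may assume $\rho\le1$. For $|t|\le\sigma$ we have $\phi_t(z)\in\mathcal C$ and $\phi_t(z')\notin\mathcal C$. So $\phi_t(z)$ is within distance $\rho$ of one of the $N$ hyperplanes. By Lemma 2 and the sublevel estimate, each hyperplane accounts for time at most $K\rho^{1/(k+1)}$. Hence $2\sigma\le KN\rho^{1/(k+1)}$, and the claim follows with $\nu=k+1$.

*From the claim to the proposition.* Let $z_1\in\Omega$. By Definition 5, there is $t_0\in(0,\tau)$ such that $z_0=\phi_{-t_0}(z_1)$ is curved, or strongly curved if the system is. Apply the claim with $\sigma<\min\{t_0,\tau-t_0\}$, and choose $\rho>0$ with $\phi_{-t_0}(B(z_1,2\rho))\subset V$.

Let $y\in B(z_1,\rho)$ satisfy $\phi_{-\tau}(y)\in\mathcal C$, and let $y'\in B(y,\rho)\setminus\mathcal C$. By positive invariance, $z=\phi_{-t_0}(y)$ and $z'=\phi_{-t_0}(y')$ satisfy the hypotheses of the claim. Therefore
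$$\|y-y'\|\ge e^{-L\tau}\|z-z'\|>e^{-L\tau}cN^{-\nu}.$$
So $\mathcal C$ contains the ball around $y$ of radius $\min\{\rho,e^{-L\tau}c\}\,N^{-\nu}$. Finitely many balls $B(z_1,\rho)$ cover $\Omega$. Take the smallest of their constants and the largest of their exponents. ∎

### E. Proof of Theorem 1

Let $Z$ be the set of equilibria in $\mathcal D$. It is finite, because hyperbolic equilibria are isolated. Choose $\rho\in(0,r]$ so that the balls $B(p,2\rho)$, $p\in Z$, are disjoint and Lemma 5 applies to each $p$ with this $\rho$. Put
$$\tau=\frac{\rho}{2(M+1)} .$$
For $\varepsilon\le1$, an $\varepsilon$-solution moves at most $\rho/2$ in time $\tau$.

Let $\Omega\subset\mathcal O$ be a compact neighborhood of $\{z\in\mathcal D:d(z,Z)\ge\rho/2\}$ that contains no equilibrium. Let $\Delta=c_1N^{-\nu}$ be the radius given by Proposition 3 for $\Omega$ and $\tau$. Let $\varepsilon=cN^{-\nu}$, where $c$ will be chosen small.

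Call a time $t\in[\tau,T]$ *far* if $d(x(t),Z)\ge\rho/2$. The far times form a closed set that contains $\tau$ and $T$. We show, by induction on $\lfloor t/\tau\rfloor$, that
$$B(x(t),\Delta/2)\subset\mathcal C\qquad\text{for every far time }t. \tag{9}$$

Let $t$ be far. We first find a trajectory $y$ with
$$y(t-\tau)\in\mathcal C,\qquad\|y(t)-x(t)\|\le K\varepsilon. \tag{10}$$

If $t<2\tau$, take the trajectory from $x(0)$. Invariance and Grönwall's inequality give (10).

If $t\ge2\tau$, let $t'$ be the last far time in $[\tau,t-\tau]$. By induction, $B(x(t'),\Delta/2)\subset\mathcal C$. There are two cases.

- If $t'=t-\tau$, take the trajectory with $y(t')=x(t')$ and use Grönwall's inequality again.
- If $t'<t-\tau$, then $x$ stays within $\rho/2$ of a single $p\in Z$ during $(t',t-\tau]$. Hence $x([t',t])\subset B(p,\rho)$. Lemma 5 gives a trajectory $y$ within $K\varepsilon$ of $x$ on $[t',t]$. If $K\varepsilon\le\Delta/2$, then $y(t')\in\mathcal C$, and (10) follows by invariance.

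Choose $c$ so small that $\varepsilon\le1$, Lemma 5 applies, $K\varepsilon\le\Delta/2$, and (10) forces $y(t)\in\Omega$. This choice is independent of $N$, $\mathcal C$, $x$ and $t$. Proposition 3 then gives $B(y(t),\Delta)\subset\mathcal C$, which implies (9). Taking $t=T$ completes the proof. ∎

### F. Proof of Theorem 2

Take $c\le1$ and $\nu$ from Theorem 1, applied with $r/(M+1)$ in place of $r$. Let $\mathcal C=\{h\ge0\}$, and suppose that some $cN(h)^{-\nu}$-solution leads from $\mathcal S_I$ to $\mathcal S_U$.

Stop this path when it first meets $\overline{\mathcal S_U}$, and start it at the last earlier time at which it lies in $\overline{\mathcal S_I}$. The resulting path lies in $\mathcal D$ and lasts at least $r/(M+1)$. It starts on $\partial\mathcal S_I\subset\mathcal C$ and ends on $\partial\mathcal S_U$. Both endpoints are therefore at distance at least $r$ from the equilibria in $\mathcal D$.

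By Theorem 1, the path ends in $\operatorname{Int}\mathcal C$. Since its endpoint also lies in $\overline{\mathcal S_U}$, the set $\mathcal C$ meets $\mathcal S_U$. This is a contradiction. ∎

### G. Proof of Theorem 3

**A transversal facet.** The boundary of $\mathcal P$ lies in finitely many hyperplanes. Take a segment from $\operatorname{Int}\mathcal P$ to $\mathcal P^c$ that lies in none of them and avoids their pairwise intersections. Near the point where the segment first leaves $\mathcal P$, the set $\mathcal P$ coincides with a closed half-space. Its inner normal $w$ satisfies $w\cdot f\ge0$ on this flat piece of the boundary.

If $w\cdot f$ vanished on the whole piece, trajectories starting there would remain in its hyperplane for a short time. Some of them would be nonconstant, since equilibria are isolated. This contradicts Definition 5. So $w\cdot f(p)>0$ at some point $p$ of the piece.

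Fix $\rho>0$ so that $\{x:d(x,\mathcal P)<\rho\}\subset\operatorname{Int}\mathcal D$ and no equilibrium in $\mathcal D$ is at distance exactly $\rho$ from $\mathcal P$. Use orthonormal coordinates $(u,v)\in\mathbb R\times\mathbb R^{n-1}$ centered at $p$, with $u$ measured along $w$. We work in a closed ball around $p$, of radius at most $\rho/2$, in which $\mathcal P=\{u\ge0\}$ and $w\cdot f>0$. In this ball, trajectories are graphs of solutions of $dv/du=F(u,v)$, where $F$ is $\Lambda$-Lipschitz in the maximum norm for some $\Lambda>0$.

**A thin tube.** Fix a small $b\in(0,1/(4\Lambda)]$, and let $v_*$ be the solution on $[-b,0]$ with $v_*(0)=0$. Let $\hat v$ be its piecewise linear interpolant with $m$ equal pieces. Since $v_*'$ is Lipschitz, $\|\hat v'-F(u,\hat v)\|_\infty\le\varepsilon/2$ almost everywhere, where $\varepsilon=K/m$. Define
$$\mathcal T=\{(u,v):\ -b\le u\le0,\ \ \|v-\hat v(u)\|_\infty\le\varepsilon(u+b)\}.$$
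For large $m$, all points considered below lie in the chosen ball.

Along a trajectory, $e(u)=\|v(u)-\hat v(u)\|_\infty$ satisfies $e'\le\Lambda e+\varepsilon/2\le\varepsilon$ as long as $e\le2\varepsilon b$. A trajectory that starts in $\mathcal T$ therefore stays in $\mathcal T$ until it enters $\mathcal P$ at $u=0$. Thus $\mathcal P\cup\mathcal T$ is positively invariant.

Let $h_{\mathcal P}$ be the given network, and extend $\hat v$ by constants outside $[-b,0]$. Then $\mathcal P\cup\mathcal T$ is the $0$-superlevel set of the ReLU network
$$h=\max\Big\{h_{\mathcal P},\ \min\big\{-u,\ \varepsilon(u+b)-\|v-\hat v(u)\|_\infty\big\}\Big\}.$$
There are $m+2$ slabs on which $\hat v$ is affine, and $h$ has a bounded number of linear regions in each. So $h$ has at most $Km$ linear regions.

**The specification.** Let $e_1$ be the first coordinate vector of $\mathbb R^{n-1}$. Put $y=\big(-b/4,\ \hat v(-b/4)+2\varepsilon b\,e_1\big)$ and
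$$\mathcal S_I=\operatorname{Int}\mathcal T\cap\{u<-3b/4\},\qquad\mathcal S_U=\{y\}\cup\{x:d(x,\mathcal P)\ge\rho\}.$$
This specification is $r$-separated for some $r>0$ independent of $m$, and $h$ is a certificate for it.

The trajectory along the graph of $v_*$ from $u=-b$ to $u=-b/4$ has a fixed duration. Its endpoints are within $K/m$ of $\mathcal S_I$ and of $y$, respectively. Lemma 1 gives $\mu\le K/m$. ∎

### H. Proof of Theorem 4

*Item 1.* Only cells that meet $\mathcal D$ need to be tested against $\mathcal S_I$. Processing a grid point outside $\mathcal D$ causes failure. So at most $K\varepsilon^{-n}$ points are processed, each with at most $K/\varepsilon$ steps.

*Item 2.* In one Euler step, $y_z$ moves at most $(M+1)\theta/J\le\eta$ in the maximum norm. Hence
$$\|y_z'-f(y_z)\|_\infty\le L\eta+\varepsilon/4=3\varepsilon/8. \tag{11}$$

Let $x$ be a trajectory with $x(t_0)\in Q(y_z(t_0),\eta+\varepsilon t_0)$, and put $e=\|x-y_z\|_\infty$. As long as $e\le3\eta$, we have $e'\le Le+3\varepsilon/8<\varepsilon$. Since $\eta+\varepsilon t\le2\eta$, it follows that $e(t)\le\eta+\varepsilon t$ on $[t_0,\theta]$.

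So a trajectory that starts in the tube of a marked point $z$ stays in that tube until it reaches $Q(y_z(\theta),2\eta)$. It then lies in the cell of a marked point, and it stays in that point's tube for a further time $\theta$. By induction, the union of the tubes is positively invariant. It contains $\mathcal S_I$ and avoids $\mathcal S_U$ by construction.

The union consists of at most $K\varepsilon^{-(n+1)}$ polytopes. Each has at most $2^{n+1}$ vertices, and hence a number of facets bounded in terms of $n$. This bounds $N(h)$. Balanced trees of two-input minima and maxima compute $h$ with a proportional number of ReLU neurons.

*Item 3.* Suppose the algorithm fails. Then there is a chain of grid points $z_0,\dots,z_m$ such that the cell of $z_0$ meets $\mathcal S_I$, $\|z_{i+1}-y_{z_i}(\theta)\|_\infty\le3\eta$ for $i<m$, and $Q(y_{z_m}(t_*),2\eta)$ meets $\mathcal S_U$ for some $t_*\in[0,\theta]$.

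By (11) and Lemma 1, some $K\varepsilon$-solution leads from $z_i$ to $z_{i+1}$. Concatenate these solutions and the restriction of $y_{z_m}$ to $[0,t_*]$. The result is a $K\varepsilon$-solution whose endpoints are within $2\eta\sqrt n$ of points of $\mathcal S_I$ and $\mathcal S_U$.

If $\varepsilon$ is below a constant $\varepsilon_0\le 1$, these endpoints are at least $r/2$ apart and the speed is at most $M+1$. The duration is then at least $r/(2(M+1))$. One more application of Lemma 1 gives $\mu\le K_2\varepsilon$ for a constant $K_2$.

Choose $c_2<\min\{1/K_2,\ \varepsilon_0/M\}$. If $0<\varepsilon\le c_2\mu$, then $\varepsilon<\varepsilon_0$ because $\mu\le M$. Failure would then give $\mu\le K_2c_2\mu<\mu$, which is impossible. ∎
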